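\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\par\medskip}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\def\T{\intercal}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}
\title{Rapid stabilization of LPV systems with jumps and piecewise differentiable parameters: an exact rank test and sharp limits on the decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Linear Parameter-Varying (LPV) systems with jumps and rate-bounded parameters can be stabilized at every decay rate under every minimum dwell-time. For polynomial matrices, a compact semialgebraic parameter set and a compact convex semialgebraic rate set containing zero, this property is equivalent to a finite rank test, and it is decidable for rational data. Necessity holds against all causal controllers, whereas linear sampled-data controllers suffice. Controllability of the frozen systems does not imply the property, however small the rate bound $\nu>0$ is. We then measure the loss. For every polynomial single-input system that is controllable at each point of a parameter box, either the test succeeds for small $\nu$, or the best decay rate at a fixed dwell-time has exact order $\nu^{-1/d}$ as $\nu\to0$, for an explicit integer $d$. For one-parameter systems with $n$ states and $m<n/2$ inputs that satisfy a generic nondegeneracy condition at each parameter value, the order is $\nu^{-m/(n-2m)}$. Clock-dependent quadratic Lyapunov functions attain these orders. Up to a logarithmic factor, their inverses give the smallest dwell-time that compensates jumps $x^+=\theta x$ with $\theta>1$.
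\end{abstract}

\section{Introduction}

A time-invariant linear system can be stabilized at any prescribed rate exactly when it satisfies the Kalman rank condition \cite{Wonham}. For a bounded time-varying system known in advance, the corresponding property is uniform controllability \cite{IMK}, and rank conditions involving derivatives of the matrices are available \cite{SM}. A gain-scheduled controller is in a different position, since it knows only the past of the parameters. The classical guarantee in this case is that frozen designs remain valid under sufficiently slow variations \cite{SA}. It does not say whether another controller could do better.

The question becomes one of stability when jumps are present, because the effect of each jump has to be undone within a dwell-time. If the parameters are constant between jumps, controllable modes can be stabilized under any positive dwell-time \cite{Cheng}, and such a bound can make a system stabilizable that is not quadratically stabilizable \cite{Briat15}. Briat \cite{Briat} allowed the parameters to drift at a bounded rate between jumps, and obtained sufficient convex conditions for continuous and sampled-data stabilization from clock-dependent Lyapunov functions. This leaves two questions. For which systems is every positive dwell-time still enough? For the other systems, how do the best decay rate and the required dwell-time depend on the rate bound?

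Theorem \ref{th:main} answers the first question for polynomial systems on semialgebraic sets, which is the setting of the sum of squares programs in \cite{Briat}. The Kalman recursion has to be replaced by
\begin{equation}\label{eq:intro}
 S_1=\im B,\qquad S_{j+1}=\bigcap_{\mu}\big(S_j+(A-\partial_\mu)S_j\big),
\end{equation}
where $\mu$ ranges over the admissible parameter rates. Every decay rate is achievable under every dwell-time if and only if this recursion reaches $\R^n$ on each of finitely many pieces of the parameter set. No constant rank assumption is made. The same test decides whether expanding jumps $x^+=\theta x$ can be compensated at every dwell-time. Theorem \ref{th:rate} and its corollaries answer the second question, as the rate bound tends to zero, for all pointwise controllable single-input systems on a box and for nondegenerate multi-input systems with one parameter. The decay rate is found up to constants, and the dwell-time for expanding jumps up to a logarithm. In these cases no causal controller improves on the exponents that the conditions of \cite{Briat} can certify.

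Converse Lyapunov theorems are known for LPV and impulsive systems without control \cite{Wirth,BFP}, and a convex characterization of stabilizability is known for discrete-time switched systems \cite{ADG}. These results do not take the form of a rank condition. Parameter-varying invariant subspaces were developed in \cite{BBS}. Finite maximal decay rates were found in \cite{CS} for constant gains and an unmeasured, persistently exciting input coefficient. The closest results in method concern stochastic systems. Invariance criteria for Markov switched systems are derived in \cite{GM} by duality with backward stochastic equations, and arbitrary-rate mean-square stabilizability is related to an obstruction subspace in \cite{LW}. We borrow the idea of a martingale adjoint state from this literature. Here, however, no probability law is given: it is produced by a separation argument, and it may be carried by singular subsets of the parameter set. We also use the scaling familiar from high-gain observers \cite{GK}, and the hysteresis logic of supervisory control \cite{HLM}, which here selects a worst-case parameter trajectory.\\

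\noindent\textbf{Outline.} Section \ref{sec:prel} defines the systems and the controllers. Section \ref{sec:rank} establishes the rank test. Section \ref{sec:rate} treats optimal decay rates and critical dwell-times. Each of these two sections ends with examples.

\noindent\textbf{Notations.} We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the induced norms. The derivative with respect to $\rho$ in the direction $\mu$ is $\partial_\mu$. Submanifolds are embedded and without boundary, and may have dimension zero. The tangent space of $M$ at $\rho$ is $T_\rho M$. The space of row vectors annihilating a subspace $S$ is $S^\perp$, and $e_1,e_2,\ldots$ is the standard basis.

\section{Preliminaries}\label{sec:prel}

We study the system
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
 \dot x(t)&=&A(\rho(t))x(t)+B(\rho(t))u(t),\quad t\in(t_k,t_{k+1}],\\
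 x(t_k^+)&=&J(\rho(t_k))x(t_k),\quad k\ge1,\qquad x(0)=x_0,\quad t_0=0,
\end{array}
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and continuous matrices. The parameter set $\mathcal P\subset\R^N$ is compact and nonempty. The rate set $\mathcal D\subset\R^N$ is compact and convex, and contains $0$.

A trajectory in $\mathscr P_{\geqslant\bar T}$ consists of finitely or infinitely many jump instants with $t_{k+1}-t_k\ge\bar T$, and of a left-continuous function $\rho:[0,\infty)\to\mathcal P$. Between jumps, $\rho$ is Lipschitz with $\dot\rho\in\mathcal D$ almost everywhere, so corners are allowed. For $k\ge1$ the value $\rho(t_k^+)\in\mathcal P$ is arbitrary and may equal $\rho(t_k)$. The case $\bar T=\infty$ is the usual rate-bounded class without jumps. A trajectory given on a bounded interval can always be extended by keeping $\rho$ constant.

\begin{define}
A \emph{causal controller} assigns a locally integrable input to each $x_0$ and each trajectory. For a given $x_0$, two trajectories with the same parameter values on $[0,t]$ and the same jump instants before $t$ must receive the same input on $[0,t]$.

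The \emph{optimal decay rate} $\alpha^*(\bar T)$ is the supremum of the $\alpha\in\R$ for which there are a causal controller and a constant $C$ such that $|x(t)|\le Ce^{-\alpha t}|x_0|$ for all $t\ge0$, all $x_0$ and all trajectories in $\mathscr P_{\geqslant\bar T}$. The \emph{critical dwell-time} is $T^*:=\inf\{\bar T>0:\alpha^*(\bar T)>0\}$.
\end{define}

This definition covers every well-posed feedback law. The law may be nonlinear or dynamic, and may use the timer and the current value of $\dot\rho$. The function $\alpha^*$ is nondecreasing, and $\alpha^*(\bar T)>0$ means uniform exponential stabilizability under minimum dwell-time $\bar T$.

\section{Rapid stabilization under every minimum dwell-time}\label{sec:rank}

Section \ref{sec:obs} describes what prevents fast decay. Section \ref{sec:test} introduces the rank test and derives a controller from it. The two are shown to be complementary in Section \ref{sec:equiv}.

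\subsection{Obstructions}\label{sec:obs}

\begin{define}\label{def:obs}
An \emph{obstruction} consists of a nonempty $C^1$ submanifold $M$ of $\R^N$ contained in $\mathcal P$, a $C^1$ map $W:M\to\R^{r\times n}$ of rank $r\ge1$ with rows $w_i$, continuous maps $\mu_i(\rho)\in\mathcal D\cap T_\rho M$, and a continuous map $\Lambda:M\to\R^{r\times r}$, such that
\begin{equation}\label{eq:obs}
 WB=0,\qquad \partial_{\mu_i}w_i+w_iA=\sum_{j=1}^r\Lambda_{ij}w_j,\quad i=1,\ldots,r.
\end{equation}
\end{define}

When $M$ is a point, this describes an uncontrollable part of a frozen system. In general each row has its own rate. Hence only one component of $Wx$ at a time need be shielded from the input. The next result shows that this is enough.

\begin{proposition}\label{prop:adv}
Consider an obstruction with $|\mu_i|\le\bar\mu$, a causal controller and an initial state. Let a trajectory be given up to time $s^+$, with $\rho(s^+)\in M$. Let $\ell>0$ be such that $K:=\{\rho\in M:|\rho-\rho(s^+)|\le\ell\bar\mu\}$ is compact, and let $\|\Lambda\|_\infty\le\gamma$ on $K$. Then the trajectory has a piecewise $C^1$ continuation on $(s,s+\ell]$, without jumps, along which $y:=W(\rho)x$ satisfies
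\begin{equation}\label{eq:adv}
 |y(s+\ell)|_\infty\ge e^{-2\gamma\ell}|y(s^+)|_\infty .
\end{equation}
Each piece is constant or is an integral curve of one of the $\mu_i$.
\end{proposition}
\begin{proof}
If $y(s^+)=0$, keep $\rho$ constant. Otherwise let $s_0=s$. At time $s_l$, choose $i$ with $|y_i(s_l^+)|=|y(s_l^+)|_\infty$ and follow an integral curve of $\mu_i$. It exists up to time $s+\ell$ by Peano's theorem, because it stays in $K$. By \eqref{eq:obs} we have $\dot y_i=(\Lambda y)_i$, whatever the input is.

Let $s_{l+1}$ be the first time at which $|y|_\infty=2|y_i|$. Until then $|\dot y_i|\le2\gamma|y_i|$, so that
\[
 |y_i(t)|\ge e^{-2\gamma(t-s_l)}|y(s_l^+)|_\infty .
\]
If there is no such time before $s+\ell$, stop. Otherwise discard the continuation after $s_{l+1}$ and repeat. By causality, this does not alter the state up to $s_{l+1}$. Hence
\[
 |y(s_l^+)|_\infty\ge2^le^{-2\gamma(s_l-s)}|y(s^+)|_\infty .
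\]
Suppose that the procedure never stops. The path constructed, kept constant after $\lim s_l$, is admissible, and along it the state is unbounded on a bounded interval. This is impossible with a locally integrable input. So the procedure stops, and the two inequalities above give \eqref{eq:adv}.
\end{proof}

\subsection{The rank test}\label{sec:test}

\begin{assumption}\label{hyp}
The matrices $A$ and $B$ are polynomial, and $\mathcal P$ and $\mathcal D$ are semialgebraic.
\end{assumption}

We use three standard facts \cite{vdD,BPR}. First, sets defined by first-order formulas from semialgebraic data are semialgebraic. Second, a semialgebraic set of dimension $q$ is locally a $q$-dimensional $C^1$ submanifold, and a semialgebraic map on it is $C^1$, outside a relatively closed subset of dimension less than $q$. Third, a semialgebraic family of nonempty sets has a semialgebraic selection.

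\begin{define}[Rank test]\label{def:test}
Start with $Z=\mathcal P$ and repeat the following round.
\begin{enumerate}
\item If $Z=\emptyset$, the test \emph{succeeds}. Otherwise let $M_0$ be the set of points near which $Z$ is a $C^1$ submanifold of dimension $\dim Z$, and put $S_1:=\im B$ on $M_0$.
\item For $j=1,\ldots,n$, let $\Pi_j$ be the orthogonal projector onto $S_j$, and let $M_j$ be the set of points of $M_{j-1}$ near which $\Pi_j$ is $C^1$. For $\rho\in M_j$, put
\begin{equation}\label{eq:rec}
 S_{j+1}(\rho):=\bigcap_{\mu\in\mathcal D\cap T_\rho M_j}\im\big[\,\Pi_j(\rho),\ A(\rho)\Pi_j(\rho)-\partial_\mu\Pi_j(\rho)\,\big].
\end{equation}
\item Put $M:=M_n$. If $S_n(\rho)\ne\R^n$ for some $\rho\in M$, the test \emph{fails}. Otherwise replace $Z$ by $Z\setminus M$.
\end{enumerate}
\end{define}

The set $M$ is open in $Z$, and $Z\setminus M$ is compact, semialgebraic and of smaller dimension. The test therefore examines at most $N+1$ manifolds. In \eqref{eq:rec}, one may replace $\Pi_j$ by any $C^1$ matrix whose columns span $S_j$. Indeed, each of the two matrices is a right multiple of the other by a $C^1$ factor. This gives the meaning of \eqref{eq:intro}.

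Fix $T>0$, and let $\Omega$ be the set of paths $\omega:[0,T]\to\mathcal P$ with $\omega(t)-\omega(s)\in(t-s)\mathcal D$ for all $s\le t$. These are the admissible paths without jumps, and $\Omega$ is compact in the uniform norm. Let $\mathbb T$ be the set of dyadic multiples of $T$ in $[0,T]$. Let $\mathcal U$ be the linear span of the inputs
\begin{equation}\label{eq:elem}
 u_t(\omega)=\mathbf 1_{(s,s']}(t)\,f(\omega(s_1),\ldots,\omega(s_l)),
\end{equation}
where $s_1,\ldots,s_l\le s<s'$ lie in $\mathbb T$ and $f$ is an $\R^m$-valued polynomial. A \emph{sampled-data gain} is an $m\times n$ matrix $U_t(\omega)$ with columns in $\mathcal U$. Such a gain is bounded and causal.

\begin{proposition}\label{prop:contr}
Let Assumption \ref{hyp} hold and suppose that the rank test succeeds. For all $T,\eps>0$ there is a sampled-data gain such that $u(t)=U_t(\omega)x_0$ yields $|x(T)|\le\eps|x_0|$ for all $x_0\in\R^n$ and all $\omega\in\Omega$.
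\end{proposition}
\begin{proof}
Let $\dot\Phi_t=A(\omega(t))\Phi_t$ with $\Phi_0=I$, and put $G_t:=\Phi_t^{-1}B(\omega(t))$. Both matrices are continuous in $(t,\omega)$, and $x(T)=\Phi_T(x_0+\int_0^TG_tu_t\,dt)$. It suffices to show that every constant function lies in the closure, in $C(\Omega,\R^n)$, of the subspace $\{\int_0^TG_tu_t\,dt:u\in\mathcal U\}$. Approximating $-e_1,\ldots,-e_n$ then gives the columns of $U$. Suppose that some constant function is not in this closure.

\emph{Step 1: an adjoint martingale.} By the Hahn--Banach and Riesz theorems, there are a Borel probability measure on $\Omega$ and a bounded random row vector $\eta$ such that
\[
 \E\eta\ne0,\qquad \E\Big[\eta\int_0^TG_tu_t\,dt\Big]=0\quad\text{for all }u\in\mathcal U .
\]
Let $\mathcal F_s$ be generated by the path up to time $s$. Insert \eqref{eq:elem}, divide by $s'-s$, and let $s'\downarrow s$. This gives $\E[\eta G_sf]=0$. The polynomials in the samples form an algebra of bounded functions that generates $\mathcal F_s$. Hence $\E[\eta\,|\,\mathcal F_s]\,G_s=0$ almost surely, for all $s\in\mathbb T$ with $s<T$.

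For $t<T$, let $\eta_t$ be the limit of $\E[\eta\,|\,\mathcal F_s]$ as $s\downarrow t$ in $\mathbb T$. This is a bounded right-continuous martingale with left limits, for the usual augmentation of the filtration \cite{Protter}. Almost surely $\eta_tG_t=0$ for all $t<T$.

Let $\vartheta$ be the first zero of $\eta_t$, with $\vartheta=T$ if there is none. Replace $\eta_t$ by the martingale stopped at $\vartheta$, and put $p_t:=\eta_t\Phi_t^{-1}$. Then, almost surely,
\begin{equation}\label{eq:p}
 p_tB(\omega(t))=0\ \text{ on }[0,T),\qquad p_t\ne0\ \text{ on }[0,\vartheta),\qquad p_t=0\ \text{ on }[\vartheta,T).
\end{equation}
Since $\E\eta_0=\E\eta\ne0$, the event $\vartheta>0$ has positive probability.

\emph{Step 2: one round of the test.} Consider a round with sets $Z$ and $M$. Suppose that, almost surely, $\omega(t)\in Z$ for all $t<\vartheta$. Then $O:=\{t<\vartheta:\omega(t)\in M\}$ is open in $[0,\vartheta)$. We claim that, almost surely,
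\begin{equation}\label{eq:claim}
 p_t\Pi_j(\omega(t))=0\quad\text{for all }t\in O,\qquad j=1,\ldots,n .
\end{equation}
For $j=1$ this follows from \eqref{eq:p}. Assume it for some $j<n$, and fix $\rho_0\in M$. Extend $\Pi_j$ locally to $\R^N$ and multiply it by a cutoff function. Since $M$ is open in $Z$, we obtain a compactly supported $C^1$ matrix $F$ on $\R^N$ with three properties: it vanishes on $Z\setminus M$, it is pointwise a scalar multiple of $\Pi_j$ on $M$, and it equals $\Pi_j$ on a neighborhood of $\rho_0$ in $M$.

The process $g_t:=\Phi_t^{-1}F(\omega(t))$ is adapted and has Lipschitz paths. By \eqref{eq:p} and the induction hypothesis, $\eta_tg_t=0$ for all $t<T$. Integration by parts gives
\[
 0=\int_0^t(d\eta_s)\,g_s+\int_0^t\eta_s\dot g_s\,ds .
\]
The last integral is thus a continuous local martingale of finite variation, and so it vanishes \cite{Protter}. Therefore $p_t(AF-\partial_{\dot\omega(t)}F)(\omega(t))=0$ for almost every $t$.

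Countably many of these neighborhoods cover $M$. Since $O$ is open, $\dot\omega(t)\in\mathcal D\cap T_{\omega(t)}M$ for almost every $t\in O$. At almost every $t\in O$, the row $p_t$ thus annihilates one of the subspaces intersected in \eqref{eq:rec}, and hence it annihilates $S_{j+1}(\omega(t))$. As $p_t\Pi_{j+1}(\omega(t))$ is right-continuous on $O$, it vanishes on all of $O$. This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} The test succeeds, so $\Pi_n=I$ on $M$. By \eqref{eq:p} and \eqref{eq:claim}, the set $O$ is almost surely empty. Thus $\omega(t)\in Z\setminus M$ for all $t<\vartheta$, which is the hypothesis of Step 2 for the next round. That hypothesis holds in the first round, and the test ends with $Z=\emptyset$. Hence $\vartheta=0$ almost surely, which contradicts Step 1.
\end{proof}

\subsection{A necessary and sufficient condition}\label{sec:equiv}

\begin{theorem}[Rapid stabilization]\label{th:main}
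Under Assumption \ref{hyp}, the following statements are equivalent:
\begin{enumerate}[(a)]
\item For every continuous $J$, every $\bar T>0$ and every $\alpha>0$, the decay rate $\alpha$ is achieved on $\mathscr P_{\geqslant\bar T}$ by a timer-dependent sampled-data controller that is linear in the state and polynomial in finitely many past samples of the parameters.
\item For $J=I$, we have $\alpha^*(\bar T)=\infty$ for every $\bar T>0$.
\item For some $\theta>1$, the system with $J=\theta I$ has $T^*=0$.
\item There is no obstruction.
\item The rank test succeeds.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b) and (c).

\emph{Each of (b) and (c) implies (d).} Suppose that there is an obstruction, and fix $\rho_0\in M$. For small $\delta>0$, the set $K_\delta:=\{\rho\in M:|\rho-\rho_0|\le\delta\}$ is compact. Consider the nonzero seminorms
\[
 v_\delta(x):=\max_{\rho\in K_\delta}|W(\rho)x|_\infty .
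\]
Their kernels increase as $\delta$ decreases, so they are eventually constant. We can thus fix $\delta,c>0$ such that $K_{2\delta}$ is compact and $v_\delta\ge c\,v_{2\delta}$. Let $\gamma$ bound $\|\Lambda\|_\infty$ on $K_{2\delta}$, and choose $\ell>0$ with $\ell\max_{\mu\in\mathcal D}|\mu|\le\delta$.

Take $J=\theta I$ with $\theta\ge1$, and $\bar T=\ell/q$ with $q$ a positive integer. Place a jump at each positive multiple of $\bar T$. At the multiples of $\ell$, including $0$, set the parameter to a point of $K_\delta$ that attains $v_\delta(x)$. At the other jumps leave it unchanged. Between jumps use Proposition \ref{prop:adv}. The parameter stays in $K_{2\delta}$, and
\[
 v_\delta\big(x((k\ell+\ell)^+)\big)\ge c\,\theta^qe^{-2\gamma\ell}\,v_\delta\big(x((k\ell)^+)\big),\qquad k\ge0 .
\]
Choosing $x_0$ with $v_\delta(x_0)>0$, we obtain
\[
 \alpha^*(\ell/q)\le2\gamma+\frac{\log(1/c)-q\log\theta}{\ell}.
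\]
For $\theta=1$ this contradicts (b). For $\theta>1$ and large $q$ it contradicts (c).

\emph{(d) implies (e).} Suppose that the test fails at a point of $M$. On the connected component of $M$ containing this point, the spaces $S_1\subset\cdots\subset S_n\ne\R^n$ have constant dimensions. If $S_1=0$, then $S_2=0$. Otherwise two consecutive dimensions agree. In both cases $S_j=S_{j+1}\ne\R^n$ on the component, for some $j\le n$.

Taking annihilators in \eqref{eq:rec} gives
\[
 S_j^\perp=\sum_{\mu\in\mathcal D\cap T_\rho M}\big\{w\in S_j^\perp:\ w(A\Pi_j-\partial_\mu\Pi_j)=0\big\}.
\]
So $S_j^\perp$ has a basis $w_1,\ldots,w_r$ in which each $w_i$ belongs to the summand of some rate $\mu_i$. Select these vectors and rates semialgebraically in $\rho$, and restrict to a nonempty open subset on which they are $C^1$. Differentiating $w_i\Pi_j=0$ yields
\[
 (\partial_{\mu_i}w_i+w_iA)\Pi_j=w_i(A\Pi_j-\partial_{\mu_i}\Pi_j)=0 .
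\]
Hence $\partial_{\mu_i}w_i+w_iA$ is a combination of $w_1,\ldots,w_r$ with continuous coefficients. Since $\im B\subset S_j$, we have found an obstruction.

\emph{(e) implies (a).} Put $\bar J:=\max\{1,\max_{\mathcal P}\|J\|\}$. Apply Proposition \ref{prop:contr} with $T=\bar T$ and $\eps=e^{-\alpha\bar T}$ to get a gain $U^{(2)}$. Let $C_2\ge1$ be such that this gain ensures $|x(t)|\le C_2|x_0|$ on $[0,\bar T]$. Apply the proposition again with $\eps=e^{-2\alpha\bar T}/(C_2\bar J)$ to get a gain $U^{(1)}$.

Use $U^{(1)}$ on $(t_k,t_k+\bar T]$, which no jump can interrupt. Then use $U^{(2)}$ on successive windows of length $\bar T$ until the next jump. Each window is initialized with the current state. For $j\ge1$, $t-t_k\in[j\bar T,(j+1)\bar T]$ and $t\le t_{k+1}$, we get
\[
 \bar J\,|x(t)|\le e^{-\alpha(j+1)\bar T}|x(t_k^+)|\le e^{-\alpha(t-t_k)}|x(t_k^+)| .
\]
It follows that $|x(t_k^+)|\le e^{-\alpha t_k}|x_0|$. The overshoot on the first window after each jump is uniformly bounded, so the decay rate $\alpha$ is achieved.
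\end{proof}

For $\mathcal D=\{0\}$ the test is the Kalman condition at every point of $\mathcal P$, in agreement with \cite{Wonham,Cheng}. For other rate sets, the intersection in \eqref{eq:rec} keeps only the directions that are available whichever rate occurs next. The jumps are what make a local test necessary, because they let the parameter return repeatedly to a small region that carries an obstruction.

\subsection{Computational considerations}

\begin{corollary}
Let Assumption \ref{hyp} hold, with all data described by polynomials with rational coefficients. Then it is decidable whether the statements of Theorem \ref{th:main} hold.
\end{corollary}
\begin{proof}
A set is a $q$-dimensional $C^1$ submanifold near a point exactly when it is locally the graph of a $C^1$ map over one of the coordinate subspaces of dimension $q$. This is a first-order property. The same holds for the definitions of tangent spaces, derivatives, projectors and the intersection \eqref{eq:rec}. Quantifier elimination and the computation of dimensions are effective \cite{BPR}. So each of the finitely many steps of Definition \ref{def:test} can be carried out.
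\end{proof}

No claim of efficiency is made. Once the sampling grid and the degree are fixed, the requirement $\|\Phi_T(I+\int_0^TG_tU_t\,dt)\|\le\eps$ on $\Omega$ is convex in the coefficients of the gain. Proposition \ref{prop:contr} shows that it is feasible for a fine enough grid and a high enough degree whenever the test succeeds.

\subsection{Examples}

\begin{example}\upshape
The stabilization example of \cite{Briat15,Briat} has $\mathcal P=[0,1]$, $\mathcal D=[-\nu,\nu]$ and
\[
 A=\begin{bmatrix}3-\rho&1\\1-\rho&2+\rho\end{bmatrix},\quad B=\begin{bmatrix}1\\1+\rho\end{bmatrix},\quad \det[B,\ AB-\mu B']=\rho^2-2\rho-1-\mu .
\]
The first round has $M=(0,1)$, on which $\rho^2-2\rho-1$ ranges over $(-2,-1)$. So $S_2=\R^2$ throughout $M$ exactly when $\nu\le1$. The second round has $M=\{0,1\}$. Only $\mu=0$ is tangent there, and the determinant is nonzero. Thus all decay rates are achievable under all dwell-times if and only if $\nu\le1$. For larger $\nu$ the system can still be stabilizable, as found numerically in \cite{Briat}, but its optimal rate is finite for small dwell-times.
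\end{example}

\begin{example}\upshape
Different rows in Definition \ref{def:obs} may need different rates. Take $\mathcal P=[0,1]$ and $\mathcal D=[-\nu,\nu]$ with $\nu>0$. Identify $\R^2$ with $\mathbb C$, and consider
\[
 \dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2+\mathrm i\rho u,\qquad x_1,x_2,x_3,u\in\mathbb C .
\]
This system is controllable on every interval along every parameter path. Indeed, an adjoint solution that annihilates the input satisfies $\dot p_3=0$, $\dot p_2=-p_3$, $\dot p_1=-p_2$ and $p_1=-\mathrm i\rho p_3$. If $p_3\ne0$, then $p_1/p_3$ is purely imaginary and has second derivative $1$, which is impossible. So $p=0$.

Nevertheless, $y_\pm:=x_3-\mathrm i\rho x_1\pm\mathrm i\nu x_2$ satisfies $\dot y_\pm=(y_+-y_-)/(2\mathrm i\nu)$ whenever $\dot\rho=\pm\nu$. The real and imaginary parts of $y_+$ and $y_-$ therefore form an obstruction, for every $\nu>0$.
\end{example}

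\section{Optimal decay rates and critical dwell-times}\label{sec:rate}

In this section $\mathcal D=\{\mu:|\mu|\le\nu\}$ with $\nu>0$, and $A$ and $B$ are real-analytic near $\mathcal P$. Section \ref{sec:frames} proves matching bounds in terms of a change of coordinates. Sections \ref{sec:si} and \ref{sec:mi} construct these coordinates.

\subsection{Matching upper and lower bounds}\label{sec:frames}

\begin{define}\label{def:frame}
Let $g,L,a,b$ be positive integers with $n=gL$, $m=ga$ and $a<b$. Let $R(\rho)$ be analytic and invertible near $\mathcal P$. Partition $\tilde A:=R^{-1}AR$ and $E[\mu]:=-R^{-1}\partial_\mu R$ into blocks of size $g\times g$. We call $R$ a \emph{frame of type $(a,b)$} if the following hold on $\mathcal P$:
\begin{enumerate}[(i)]
\item the first $m$ columns of $R$ span $\im B$;
\item $\tilde A_{ij}=0$ for $i>j+a$, and $\bar A_j:=\tilde A_{j+a,j}$ is invertible for $j\le L-a$;
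\item $E[\mu]_{ij}=0$ for $i>j+b$ and all $\mu$.
\end{enumerate}
The frame is \emph{tight} if there are an open segment $\mathcal I\subset\mathcal P$ with unit direction $e$ and an integer $j_0$, $a\le j_0\le L-b$, such that on $\mathcal I$ the block $\bar E_j:=E[e]_{j+b,j}$ vanishes for $j\le j_0-a$ and is invertible for $j_0-a<j\le j_0$.
\end{define}

In the coordinates $R^{-1}x$, the frozen dynamics carry the effect of the input forward by $a$ blocks. The motion of the parameters can carry it forward by $b$ blocks. Tightness says that this shortcut is really present.

\begin{theorem}[Optimal decay rate]\label{th:rate}
Suppose that there is a frame of type $(a,b)$, and put $h:=\nu^{a/(b-a)}$. There are $c,C,\nu_0>0$, independent of $\nu$ and $\bar T$, such that the following hold for $0<\nu\le\nu_0$.
\begin{enumerate}[(a)]
\item If $\bar T\ge Ch\log(1/h)$, then $\alpha^*(\bar T)\ge c/h$. This rate is achieved by a feedback $u=K(\rho)x$ and is certified by a clock- and parameter-dependent quadratic Lyapunov function.
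\item If the frame is tight, then $\alpha^*(\bar T)\le C/h$ for all $\bar T\in(0,\infty]$.
\item If the frame is tight and $J=\theta I$ with $\theta>1$, then $ch\le T^*\le Ch\log(1/h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Delta:=\diag(\eps^{L-1}I_g,\ldots,\eps I_g,I_g)$ and
\[
 A_\eps:=\eps^a\Delta\tilde A\Delta^{-1},\qquad E_\eps[\mu]:=\eps^b\Delta E[\mu]\Delta^{-1}.
\]
Their $(i,j)$ blocks carry the factors $\eps^{a-i+j}$ and $\eps^{b-i+j}$, so both matrices are polynomial in $\eps$. At $\eps=0$, only the blocks $(j+a,j)$ of the first and $(j+b,j)$ of the second remain.

\emph{Proof of (a).} Let $\zeta:=\Delta R^{-1}x$ and write $\dot\rho=\eps^{b-a}\xi$. Then
\[
 \eps^a\dot\zeta=(A_\eps+E_\eps[\xi])\zeta+B_0v,\qquad B_0:=[I_m\ \ 0]^\T,
\]
where $v$ is an invertible linear function of $u$. By (ii), the pair $(A_0(\rho),B_0)$ is controllable. The stabilizing solution $X(\rho)\succ0$ of $A_0^\T X+XA_0-XB_0B_0^\T X+I=0$ is therefore smooth near $\mathcal P$. Take $v=-B_0^\T X\zeta$ and $V:=\zeta^\T X\zeta$. For $\eps\le1$ we get
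\[
 \eps^a\dot V\le\big(-1+C_1(\eps+|\xi|)\big)|\zeta|^2
\]
with a constant $C_1$. Put $\kappa:=1/(4C_1)$, and define $\eps$ by $\nu=\kappa\eps^{b-a}$, so that $|\xi|\le\kappa$. For small $\nu$, this gives $\dot V\le-3\beta V$, where $\beta$ is a positive constant times $1/h$.

Write $V=x^\T P(\rho)x$. The eigenvalues of $P$ lie between positive constant multiples of $\eps^{2L}$ and $1$. So a jump multiplies $V$ by at most $C_2\eps^{-2L}$. This factor is at most $e^{\beta T_1}$ for $T_1:=Ch\log(1/h)$ with $C$ large. Let $\tau=t-t_k$ be the timer, and let $\bar T\ge T_1$. The function $e^{\beta\min\{\tau,T_1\}}x^\T P(\rho)x$ decays at rate $2\beta$ between jumps and does not increase at jumps. This proves (a). In particular, $e^{\beta\tau}P(\rho)$ satisfies the minimum dwell-time inequalities of \cite{Briat} for the closed loop, with dwell-time $T_1$.

\emph{Proof of (b) and (c).} Restrict the parameter to $\mathcal I$. We identify $\mathcal I$ with a real interval, denote $\partial_e$ by a prime, and omit the argument $[e]$. We shall construct two obstructions with $\|\Lambda\|_\infty=O(1/h)$, one with positive rates and one with negative rates, whose outputs are uniformly comparable.

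Let $\K$ be the field of quotients of real-analytic functions on $\mathcal I$, and treat $\eps$ as an indeterminate. For a row $w$ and a constant scalar $\xi$, put
\[
 \mathcal L_\xi w:=\eps^aw\tilde A+\eps^b\xi\,(w'+wE).
\]
With $\mu=\eps^{b-a}\xi e$, we have
\begin{equation}\label{eq:L}
 \partial_\mu(wR^{-1})+wR^{-1}A=\eps^{-a}(\mathcal L_\xi w)R^{-1}.
\end{equation}
Superscripts in parentheses denote block columns.

\emph{Step 1: the equation at $\eps=0$.} Let $\mathcal N(\xi)$ be the set of rows $w$ over $\K$ such that the first $j_0$ blocks of both $w$ and $w(A_0+\xi E_0)$ vanish. By tightness, the second requirement reduces to
\[
 w^{(j+a)}=-\xi\,w^{(j+b)}\bar E_j\bar A_j^{-1},\qquad j_0-a<j\le j_0 .
\]
Thus the blocks beyond $j_0+a$ are free, and they determine the others by descending induction.

Suppose that only one free block $w^{(l)}$ is nonzero. Any other nonzero block then has the form $w^{(l-i(b-a))}=\xi^iw^{(l)}N_{l,i}$, with $i\ge1$ and $N_{l,i}$ invertible. Every index in $(j_0,j_0+a]$ occurs in this way for some $l$, as one sees by adding $b-a$ repeatedly until $j_0+a$ is exceeded. Varying $\xi$ separates the powers of $\xi$. Hence the sets $\mathcal N(\xi)$, $\xi\in\R$, span all rows whose first $j_0$ blocks vanish. This space has dimension $r:=g(L-j_0)$.

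We can therefore choose a matrix $\hat W_0=[0\ \ D]$ with $r$ rows, whose $i$th row is polynomial in a variable $\xi_i$ and lies in $\mathcal N(\xi_i)$, such that $\det D$ is a nonzero element of $\K[\xi_1,\ldots,\xi_r]$. Put $\Xi:=\diag(\xi_1,\ldots,\xi_r)$. We work over the ring $\mathbb A:=\K[\xi_1,\ldots,\xi_r,1/\det D]$, which is closed under differentiation in $\rho$. Since $D$ is invertible over $\mathbb A$, there is $\Lambda_0$ with $\hat W_0A_0+\Xi\hat W_0E_0=\Lambda_0\hat W_0$.

\emph{Step 2: a formal solution.} We find formal series $\hat W=\sum_l\eps^l\hat W_l$ and $\Lambda=\sum_l\eps^l\Lambda_l$ over $\mathbb A$ such that
\[
 \hat WA_\eps+\Xi\,(\eps^b\hat W'+\hat WE_\eps)=\Lambda\hat W .
\]
At order $l\ge1$ this reads $\hat W_lA_0+\Xi\hat W_lE_0-\Lambda_0\hat W_l-\Lambda_l\hat W_0=F_l$, where $F_l$ is known from lower orders. Set $\hat W_l^{(j)}=0$ unless $a<j\le j_0+a$. For $j\le j_0$, block column $j$ of the equation is
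\[
 \hat W_l^{(j+a)}\bar A_j=F_l^{(j)}+\Lambda_0\hat W_l^{(j)}-\Xi\hat W_l^{(j+b)}\bar E_j .
\]
Solve it first for $j=1,\ldots,j_0-a$, where $\bar E_j=0$, and then for $j=j_0,j_0-1,\ldots,j_0-a+1$. In this order, each right-hand side is already known. The remaining block columns determine $\Lambda_l$, because $D$ is invertible.

The rows $w_i$ of $W:=\hat W\Delta=\sum_l\eps^lW_l$ then vanish on their first $a$ blocks, and satisfy $\mathcal L_{\xi_i}w_i=\sum_j\Lambda_{ij}w_j$. Substituting $\varsigma\eps$ for $\eps$, with $\varsigma\in(0,1)$, gives further solutions:
\begin{equation}\label{eq:scale}
 \mathcal L_{\varsigma^{b-a}\xi_i}\big[w_i(\varsigma\eps)\big]=\varsigma^{-a}\sum_j\Lambda_{ij}(\varsigma\eps)\,w_j(\varsigma\eps).
\end{equation}
These series need not converge. The next two steps replace them by polynomials.

\emph{Step 3: a common basis for both signs.} Let $\mathcal X$ be the set of real tuples $(\xi_1,\ldots,\xi_r)$ at which $\det D\ne0$ in $\K$. Its intersections $\mathcal X_\pm$ with $\pm(0,1)^r$ are nonempty and open. Let $\mathcal V_l$ be the $\K$-span of the rows of $W_0,\ldots,W_l$, evaluated at all points of $\mathcal X$. Using only $\mathcal X_+$, or only $\mathcal X_-$, gives the same span. Indeed, a $\K$-linear form applied to such a row yields an element of $\mathbb A$, which is zero if it vanishes on a nonempty open set.

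Choose rows $q_1,\ldots,q_{\bar r}$ and integers $l_1,\ldots,l_{\bar r}\ge0$ such that $\{q_j:l_j\le l\}$ is a basis of $\mathcal V_l$ for every $l$. Let $Q$ have the rows $\eps^{l_j}q_j$. Any series $\sum_l\eps^lv_l$ with $v_l\in\mathcal V_l$ can be written as $fQ$ with $f\in\K[[\eps]]^{1\times\bar r}$. The constant term $f_j(0)$ is the coordinate of $v_{l_j}$ along $q_j$.

Fix a sign, and apply this to the rows $w_i(\varsigma\eps)$, with $\varsigma\in(0,1)$ and tuples in $\mathcal X_\pm$. We claim that the resulting vectors $f(0)$ span $\K^{1\times\bar r}$. The entry $f_j(0)$ depends on $\varsigma$ only through the factor $\varsigma^{l_j}$. Varying $\varsigma$ therefore isolates the group of entries with $l_j=l$, for each $l$. This group represents the class of the $i$th row of $W_l$ in $\mathcal V_l/\mathcal V_{l-1}$, where $\mathcal V_{-1}=0$. These classes span the quotient, which proves the claim. Select $\bar r$ of the rows whose vectors $f(0)$ are independent.

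\emph{Step 4: exact polynomial solutions.} Let $fQ$ be a selected row, and let $\xi\in\pm(0,1)$ be its rate in \eqref{eq:scale}. By \eqref{eq:scale}, $\mathcal L_\xi(fQ)$ is a combination of the rows of $Q$ over $\K[[\eps]]$. Letting $\mathcal L_\xi$ act row by row, we also have
\begin{equation}\label{eq:leib}
 \mathcal L_\xi(fQ)=f\,\mathcal L_\xi Q+\eps^b\xi f'Q .
\end{equation}
Hence $f\,\mathcal L_\xi Q=\lambda Q$ for some row $\lambda$ over $\K[[\eps]]$.

This is a homogeneous linear system in $(f,\lambda)$. It contains no derivative of the unknowns, and its coefficients lie in $\K[\eps]$. By the Smith normal form, its power series solutions are the $\K[[\eps]]$-combinations of finitely many polynomial solutions. Replace the coefficients of such a combination by their constant terms. This gives a polynomial solution with the same $f(0)$.

Stack these solutions and use \eqref{eq:leib} again. For each sign we obtain square matrices $\Gamma_\pm$ and $H_\pm$ over $\K[\eps]$, with $\det\Gamma_\pm(0)\ne0$, and numbers $\xi_i^\pm\in\pm(0,1)$. The operator $\mathcal L_{\xi_i^\pm}$ maps the $i$th row of $\Gamma_\pm Q$ to the $i$th row of $H_\pm Q$.

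\emph{Step 5: the worst-case trajectory.} Only finitely many elements of $\K$ occur in $Q$, $\Gamma_\pm$ and $H_\pm$. Choose a nondegenerate compact interval $\mathcal I_0\subset\mathcal I$ on which they are analytic, the $q_j$ are independent, and $\det\Gamma_\pm(0)$ have no zeros. For small real $\eps>0$, the matrices $\Gamma_\pm$, $\Gamma_\pm^{-1}$ and $H_\pm$ are uniformly bounded on $\mathcal I_0$. Take $\eps=\nu^{1/(b-a)}$, so that $h=\eps^a$. By \eqref{eq:L} and (i), the data
\[
 W_\pm:=\Gamma_\pm QR^{-1},\qquad \mu_i^\pm:=\nu\xi_i^\pm e,\qquad \Lambda_\pm:=h^{-1}H_\pm\Gamma_\pm^{-1}
\]
define two obstructions on the interior of $\mathcal I_0$.

Start at the midpoint of $\mathcal I_0$, with $QR^{-1}x_0\ne0$, and divide time into windows of length $h$. On each window apply Proposition \ref{prop:adv}. Use the positive rates if the parameter begins the window at or below the midpoint, and the negative rates otherwise. The parameter stays within $\nu h$ of the midpoint, so the proposition applies for small $\nu$. Over each window, $|QR^{-1}x|_\infty$ is multiplied by at least $e^{-C_3}$, where $C_3>0$ depends neither on $\nu$ nor on the controller. No jump has been used, so (b) follows for every $J$.

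For (c), add jumps at the positive multiples of $\bar T$ without changing the parameter, and apply Proposition \ref{prop:adv} on the resulting pieces of each window. Each jump multiplies $W_\pm x$ by $\theta$. Therefore
\[
 \alpha^*(\bar T)\le\frac{C_3}{h}-\frac{\log\theta}{\bar T},
\]
and $T^*\ge h\log\theta/C_3$. The upper bound on $T^*$ follows from (a).
\end{proof}

Parts (a) and (b) include $\bar T=\infty$, so they also give the order of the optimal decay rate for rate-bounded systems without jumps. Under the hypotheses of the theorem, and for a fixed dwell-time and small $\nu$, nonlinearity, memory and measurement of $\dot\rho$ improve on a static gain by at most a constant factor.

\subsection{Single-input systems}\label{sec:si}

\begin{corollary}\label{cor:si}
Let $m=1$, let $A$ and $B$ be polynomial, and let $\mathcal P$ be a box with nonempty interior. Assume that $(A(\rho),B(\rho))$ is controllable for every $\rho\in\mathcal P$. Put $\mathcal K_j:=\im[B,\ldots,A^{j-1}B]$, and let $d\ge0$ be the smallest integer such that
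\[
 \partial_\mu(A^{j-1}B)\in\mathcal K_{j+d+1}\quad\text{on }\mathcal P,\text{ for all }\mu\in\R^N\text{ and }j=1,\ldots,n .
\]
If $d=0$, the statements of Theorem \ref{th:main} hold for all small $\nu$. If $d\ge1$, there is a tight frame, and Theorem \ref{th:rate} holds with $h=\nu^{1/d}$.
\end{corollary}
\begin{proof}
Take $R=[B,AB,\ldots,A^{n-1}B]$. Then $\tilde A$ is a companion matrix with unit subdiagonal, and $E[\mu]_{ij}=0$ for $i>j+d+1$. Moreover, $AR-\partial_\mu R=R(\tilde A+E[\mu])$.

If $d=0$, then $\tilde A+E[\mu]$ is upper Hessenberg with subdiagonal entries $1+O(\nu)$. For small $\nu$, induction gives $S_j=\mathcal K_j$ in every round of the test. So the test succeeds.

If $d\ge1$, then $R$ is a frame of type $(1,d+1)$ with $g=1$. By minimality of $d$, some entry $E[e]_{j+d+1,j}$ is nonzero at an interior point, for some unit vector $e$. Take a segment through this point in the direction $e$. Let $j_0$ be the smallest $j$ for which that entry is not identically zero on the segment. On a subsegment the entry of index $j_0$ has no zero, so the frame is tight.
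\end{proof}

The case $d=0$ is a triangular structure, similar to those in the theory of uniform observability \cite{GK}. The corollary shows that this structure is also necessary for arbitrarily fast decay, at any positive rate bound and even without jumps.

\subsection{Multi-input systems}\label{sec:mi}

Under Assumption \ref{hyp}, suppose that $[B,AB]$ has rank $n$ on $\mathcal P$. Then so does $[B,AB-\partial_\mu B]$ for small $\mu$, and the rank test succeeds for small $\nu$. This requires $n\le2m$. The next result shows that, generically, the threshold $2m$ cannot be exceeded.

\begin{corollary}\label{cor:mi}
Let $n>2m$. There is a nonzero polynomial $\pi$ on $\R^{n\times n}\times\R^{n\times m}\times\R^{n\times m}$, depending only on $n$ and $m$, with the following properties.
\begin{enumerate}[(a)]
\item If $N=1$, $\mathcal P$ is a nondegenerate interval and $\pi(A,B,B')$ has no zero on $\mathcal P$, then there is a tight frame, and Theorem \ref{th:rate} holds with $h=\nu^{m/(n-2m)}$.
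\item For any $N$, suppose that $\pi(A,B,\partial_eB)\ne0$ at one interior point of $\mathcal P$, for one unit vector $e$. Then $\alpha^*(\bar T)\le C\nu^{-m/(n-2m)}$ for a constant $C$, all small $\nu$ and all $\bar T\in(0,\infty]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $g:=\gcd(n,m)$, $a:=m/g$, $L:=n/g$ and $b:=L-a$. Then $a<b$, $\gcd(a,b)=1$ and $a/(b-a)=m/(n-2m)$. Given matrices $(A,B,F)$, set $U_0:=0$ and $U_a:=\R^m$, and define subspaces by
\[
 Y_{qa+i}:=\im[B,\ldots,A^{q-1}B]+A^qBU_i\quad(0\le i\le a),\qquad U_i:=F^{-1}(Y_{i+b})\quad(0<i<a).
\]
Here $F^{-1}$ denotes the preimage, and the first summand is $0$ when $q=0$. The space $Y_{i+b}$ involves only $U_{(i+b)\bmod a}$. Since $a$ and $b$ are coprime, these relations determine all the $U_i$ successively from $U_0$.

The inclusion $U_i\subset U_{i+1}$ is trivial for $i=0$ and $i=a-1$. For any other $i$, it follows from the same inclusion at the index $(i+b)\bmod a$. Iterating, we reach one of the trivial cases. So the $U_i$ and the $Y_j$ are nested.

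We require that
\begin{equation}\label{eq:gen}
 \dim U_i=gi\quad(i\le a),\qquad \dim Y_j=gj\quad(j\le L),\qquad Y_b\oplus\im F=\R^n .
\end{equation}
Follow the order of the construction. At each stage we ask that the $gj$ spanning vectors of $Y_j$ be independent and, for $j\ge b$, that $Y_j+\im F=\R^n$. These are maximal rank conditions on matrices that are rational in the data. They give the next $U_i$ the dimension $gi$ and a rational basis, and together they imply \eqref{eq:gen}. They all hold for the triple
\[
 Ae_j=e_{j+m}\ \ (\text{zero if }j+m>n),\qquad B=[e_1,\ldots,e_m],\qquad F=[e_{n-m+1},\ldots,e_n],
\]
for which $U_i$ and $Y_j$ are spanned by the first $gi$ and $gj$ basis vectors. Choose minors that do not vanish at this triple, and clear denominators. We obtain a nonzero polynomial $\pi$ and a rational $m\times m$ matrix $V$ with the following property. Wherever $\pi\ne0$, \eqref{eq:gen} holds, $V$ is defined and invertible, and its first $gi$ columns span $U_i$.

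For (a), take $F=B'$, and let $R$ consist of the first $n$ columns of $[BV,ABV,A^2BV,\ldots]$. The first $gj$ columns of $R$ span $Y_j$. So $R$ is invertible, and (i) and (ii) of Definition \ref{def:frame} hold. For $j\le a$, the derivative of block column $j$ of $R$ equals $FV^{(j)}$ modulo $\im B\subset Y_b$. By \eqref{eq:gen}, $F$ induces an isomorphism $\R^m\to\R^n/Y_b$ that carries $U_j$ onto $Y_{j+b}/Y_b$. This derivative therefore lies in $Y_{j+b}$, and its columns give a basis of $Y_{j+b}/Y_{j+b-1}$. For $j>a$, condition (iii) is empty. Thus $R$ is a tight frame with $j_0=a$.

For (b), restrict the parameter to a short segment through the given point, in the direction $e$, and apply (a).
\end{proof}

\subsection{Example}

Parameter jumps alone can force a positive critical dwell-time. Let $\mathcal P=SO(3)\subset\R^9$, and let $S$ be the shift with $Se_1=e_2$, $Se_2=e_3$ and $Se_3=0$. Consider
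\[
 A(\rho)=\rho(I+S)\rho^\T,\qquad B(\rho)=\rho e_1,\qquad J=I .
\]
All frozen systems are orthogonally equivalent to one controllable pair. So $T^*=0$ for piecewise constant parameters, by Theorem \ref{th:main}. For small $\nu>0$, we claim that
\[
 \nu/\sqrt2\le T^*\le C\nu\log(1/\nu).
\]
The upper bound follows from Theorem \ref{th:rate}(a), because $R(\rho)=\rho$ is a frame of type $(1,2)$.

For the lower bound, let $\bar T\le\nu/\sqrt2$ and $t_k=k\bar T$. Choose $\rho(t_k^+)$ with third column $x(t_k)/|x(t_k)|$. With $\tau=t-t_k$, let $\dot\rho=\tau\rho\,(e_1e_3^\T-e_3e_1^\T)$, whose norm is $\sqrt2\,\tau\le\nu$. The vector $z=\rho^\T x$ satisfies $\dot z_2=z_2+z_1$ and $\dot z_3=z_3+z_2+\tau z_1$. Hence $y=z_3-\tau z_2$ satisfies $\dot y=y$ for every input, and
\[
 |x(t_{k+1})|\ge\frac{e^{\bar T}}{\sqrt{1+\bar T^2}}\,|x(t_k)| .
\]
The factor exceeds one, so no causal controller stabilizes the system.

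\section{Discussion and Future Works}

For polynomial LPV systems with jumps, the rank test plays the role that the Kalman condition plays for time-invariant systems. It decides whether all decay rates are available under all dwell-times, and when it fails it provides an obstruction that is valid against every causal controller. For the systems of Corollaries \ref{cor:si} and \ref{cor:mi}(a) that have a finite optimal rate, the growth of this rate as $\nu\to0$ is known up to constants.

Some questions are not settled here. Theorem \ref{th:main} does not decide stabilizability for one prescribed dwell-time and one prescribed jump map. The bounds on $T^*$ differ by a logarithm, which timer-dependent gains may be able to remove for some systems. The exponent is not determined for multi-input systems without a tight frame, and it would be interesting to know whether it is always rational. Finally, the controllers constructed here measure the full state, and the output-feedback version of the test remains to be found.

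\end{document}
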